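# General and Fractional Hypertree Width: Attaining the Exponent up to ε with Quasi-Polynomial Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a fractional hypertree decomposition of width $k$, the answers to a join query over relations of size $N$ can be counted, aggregated over any commutative semiring, and stored in factorized form in time about $N^k$. Fischl, Gottlob, and Pichler proved that finding such a decomposition is NP-hard already for $k=2$. The published approximation algorithms raise the exponent to $O(k\log^2k)$, or to $3k+1$ for generalized hypertree width $k$.

We show that almost all of this loss is avoidable. For every hypergraph $H$ of fractional hypertree width $k$ and every $0<\varepsilon\le1$, the three problems can be solved in time
$$N^{k+\varepsilon}\cdot 2^{O(k^6\varepsilon^{-3}\log^6\|H\|)}$$
without being given a decomposition. For fixed $k$ and $\varepsilon$, the second factor is quasi-polynomial in the query size. The algorithm follows a plan, computed from $H$ alone, that partitions the relations by degree and uses different decompositions on different parts. The result extends to queries with projection, with free-connex width in place of $k$.

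A single decomposition cannot give this guarantee. For fixed even $k$ and $\eta>0$, it is NP-hard to find one whose bags hold at most $N^{9k/8-\eta}$ tuples, even if the database is known.

## 1 Introduction and Background

**Research Challenges Tackled.** The width of a hypergraph decomposition matters because it is an exponent. Let a conjunctive query (CQ) or a constraint satisfaction problem have hypergraph $H$ and relations of at most $N$ tuples. A generalized hypertree decomposition (GHD) or fractional hypertree decomposition (FHD) of width $k$ reduces it to an acyclic instance with relations of size $N^k$ [15]. One can then count the solutions, evaluate sum-product expressions [2], and build a factorized representation of all solutions [24].

Fischl, Gottlob, and Pichler [8], strengthening [13], showed that deciding $\mathit{ghw}(H)\le2$ or $\mathit{fhw}(H)\le2$ is NP-complete. Three responses have been developed.

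- One can compute an optimal decomposition in exponential time [22].
- One can restrict the intersections of the edges of $H$ [8, 11, 12].
- One can approximate. For fixed $k$, polynomial time suffices for width $3k+1$ if $\mathit{ghw}(H)=k$ [4], and for width $O(k\log^2k)$ if $\mathit{fhw}(H)=k$ [16]. The latter improves the bound $O(k^3)$ of [20].

Only the last response is both efficient and general, and its loss goes directly into the exponent of $N$. However, the hardness result concerns decompositions, whereas the user wants answers.

> **Research Challenge 1:** Can counting, aggregation, and factorization be done with exponent close to $\mathit{fhw}(H)$ for all hypergraphs, without exponential dependence on the query?

A decomposition also guarantees a running time before any data is read. A substitute should do the same.

> **Research Challenge 2:** Can a plan with such an exponent be found and certified from the hypergraph alone?

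**Background and Applications.** For deciding whether a solution exists, decompositions are known to be dispensable. Chen and Dalmau [7] showed that local consistency suffices under the promise $\mathit{ghw}(H)\le k$. Combined with the sampling argument of Lemma 6.2, their method also decides instances in time $N^{\mathit{fhw}(H)+\varepsilon}$ times a quasi-polynomial factor. Greco and Scarcello [14] use local consistency to enumerate solutions with polynomial delay.

Local consistency applies the same constraint many times, which is not allowed when weights are added or multiplied. Gottlob, Greco, and Scarcello [9] gave a decomposition-free algorithm for optimization, but it takes the number of weight functions as a fixed parameter.

Partitioning by degree goes back at least to Alon, Yuster, and Zwick [5]. It underlies Marx's submodular width [21] and the algorithms PANDA [3] and Jaguar [1]. These works use partitioning to improve on $\mathit{fhw}$, and their bounds are at least exponential in the query size. We use it to reduce the cost of planning.

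**Main Results.** We first check that Challenge 1 cannot be met by a better search for one decomposition. An adaptation of the reductions in [8, 13] gives the following (Section 3).

> **Main Result 1:** Fix an even $k\ge2$ and $\eta>0$. Given a query with $\mathit{ghw}(H)\le k$ and a database, it is NP-hard to find a tree decomposition in which every bag holds at most $N^{9k/8-\eta}$ projections of solutions.

Our principal contribution is positive. In Section 4 we introduce *split plans*, in which decomposition steps alternate with case distinctions on degrees. In Section 5 we show that split plans can simulate any GHD, and that they can be found without knowing the GHD.

> **Main Result 2:** Given $H$, $k$, and $0<\varepsilon\le1$, in time $\Gamma=2^{O(k^3\varepsilon^{-1}\log^3\|H\|)}$ one can either conclude that $\mathit{ghw}(H)>k$, or compute a plan that counts, aggregates, and factorizes the join of every database in time $\Gamma\cdot N^{k+\varepsilon}$.

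The starting point is an observation of [8]. In a bag-maximal GHD, the part of a covering edge that belongs to a bag is an intersection of covers along a *critical path*. When intersections of edges are small, few steps of this path matter, and the possible parts can be listed. For arbitrary hypergraphs this fails.

We measure progress by the number of *tuples* instead of the number of vertices. If intersecting with a cover shrinks a relation by a factor $N^{1/\ell}$, we intersect, and this can happen at most $\ell$ times. Otherwise, the vertices that would be removed have at most $N^{1/\ell}$ joint values once the others are fixed, so we can afford to keep them. A recursion of logarithmic depth prevents these costs from piling up.

Section 6 carries this over to fractional covers and answers both challenges.

> **Main Result 3:** The same holds for $\mathit{fhw}$, with $\Gamma=2^{O(k^6\varepsilon^{-3}\log^6\|H\|)}$. Hence, for fixed $k$ and $\varepsilon$, every join query with $\mathit{fhw}(H)\le k$ can be counted, aggregated, and factorized in total time
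> $$O(N^{k+\varepsilon})+2^{O(\log^6\|H\|)}.$$
> Counting and factorization extend to CQs with projection whose free-connex fractional hypertree width is at most $k$.

For fixed $k$, the running time is thus $N^{k+o(1)}$ for queries of size up to $2^{o((\log N)^{1/6})}$. The exact algorithm of [22] guarantees this only for queries with $O(\log N)$ variables. Our dependence on the query is quasi-polynomial, and we leave open whether it can be made polynomial.

## 2 Preliminaries

### 2.1 Hypergraphs and Decompositions

Throughout, $H=(V,E)$ is a hypergraph without isolated vertices, $n=|V|\ge1$, $m=|E|$, and $\|H\|=n+m$. Two vertices are *adjacent* if some edge contains both. For $B\subseteq V$, a *$[B]$-component* is a connected component $K$ of the adjacency graph on $V\setminus B$. Its *boundary* $\partial K$ is the set of vertices of $B$ adjacent to a vertex of $K$.

A function $\gamma:E\to[0,1]$ *covers* a set $X$ if $\sum_{e\ni v}\gamma(e)\ge1$ for all $v\in X$. Its *weight* is $\sum_e\gamma(e)$. We write $\rho^*(X)$ for the least weight of a cover of $X$, and $\rho(X)$ for the least weight of a $\{0,1\}$-valued cover. By [19],
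$$\rho(X)\le(1+\ln n)\,\rho^*(X).\tag{1}$$

A *tree decomposition* is a tree $T$ with bags $B_u\subseteq V$ such that each edge lies in a bag, and the nodes whose bags contain any given vertex form a subtree (*connectedness*). Every set of pairwise adjacent vertices then lies in a bag. An FHD of width at most $k$ also provides a cover $\gamma_u$ of weight at most $k$ for each bag. In a GHD these covers are $\{0,1\}$-valued. The least widths are $\mathit{fhw}(H)$ and $\mathit{ghw}(H)$.

For $F\subseteq V$, a decomposition is *$F$-connex* if $F$ is the union of the bags of some subtree. The least width of an $F$-connex FHD is the *free-connex* width $\mathit{fhw}_F(H)$. We allow empty bags, so $\mathit{fhw}_V(H)=\mathit{fhw}_\emptyset(H)=\mathit{fhw}(H)$.

### 2.2 Queries

A *database* consists of relations $R_e\subseteq\mathrm{dom}^e$, $e\in E$, over a finite domain. Each has at most $N$ tuples, where $N\ge2$. Its *join* is
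$$J=\{x\in\mathrm{dom}^V: x|_e\in R_e\text{ for all }e\in E\}.$$
The answer to the CQ with free variables $F$ is the projection $\pi_F(J)$. A *sum-product* is an expression $\sum_{x\in J}\prod_e\varphi_e(x|_e)$, where each $\varphi_e$ maps $R_e$ into a commutative semiring. Counting and minimizing a sum of costs are special cases. Semiring operations and comparisons of domain values have unit cost.

A *factorization* of a relation is a circuit that builds it from one-attribute singletons and the constants $\emptyset$ and $\{()\}$, using Cartesian products and disjoint unions. These are the deterministic d-representations of [24]. One pass over a factorization counts its tuples, and factorizations also support enumeration and uniform sampling.

We use the following result on worst-case optimal joins.

**Proposition 2.1** ([6, 15, 23]). *If $\gamma$ covers $C\subseteq V$, then the join of the relations $\pi_{e\cap C}(R_e)$, $e\in E$, has at most $M=\prod_e|R_e|^{\gamma(e)}$ tuples. It can be computed in time $\|H\|^{O(1)}(M+N)\log N$.*

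## 3 NP-Hardness

The reduction in this section reuses three devices of [8, 13]: a long forced path, pairs of complementary edges, and a pigeonhole argument along the path. We arrange them so that the gap is a constant factor and is witnessed by an explicit database.

**Theorem 3.1.** *Fix an integer $t\ge1$ and $0<\eta\le t/4$. The following search problem is NP-hard. The input is a hypergraph $H$, promised to satisfy $\mathit{ghw}(H)\le2t$, a number $N$ in unary, and a database with relations of size at most $N$. The output is a tree decomposition of $H$ with $|\pi_B(J)|\le N^{9t/4-\eta}$ for every bag $B$.*

Under the promise, a decomposition with $|\pi_B(J)|\le N^{2t}$ for all bags exists.

*Proof.* We reduce from satisfiability of formulas in which every clause has three distinct variables, occurring all positively or all negatively. This problem contains 2-colourability of 3-uniform hypergraphs, which is NP-complete [18]. We first treat $t=1$.

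**Problem reduction.** Let the formula have variables $x_1,\dots,x_\nu$. Write down its list of clauses $2\nu+1$ times, obtaining $c_1,\dots,c_h$. The vertex set is the disjoint union of
$$Y=\{y_1,\dots,y_\nu\},\quad Y'=\{y'_1,\dots,y'_\nu\},\quad A=\{a_1,\dots,a_h\},\quad A'=\{a'_1,\dots,a'_h\},$$
and $S=\{s_1,\dots,s_h,z_1,z_2,z'_1,z'_2\}$.

If $c_p$ is positive, let $Y_p\subseteq Y$ consist of the three vertices that correspond to its variables. If $c_p$ is negative, take the corresponding vertices of $Y'$ instead. For $0\le q\le h+1$, let $S_q$ consist of $z_1$, $z_2$, all $s_p$ with $p<q$, and also $s_q$ if $1\le q\le h$ and $c_q$ is positive.

The *small edges* are:

- all pairs within $\Lambda=S\cup A\cup Y$, and all pairs within $\Lambda'=S\cup A'\cup Y'$;
- the pairs $\{y_i,y'_i\}$;
- the pairs $\{a_p,a'_q\}$ with $q\le p$.

For $1\le q\le h$ and $y\in Y_q$ we add a *left edge* and a *right edge*:
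$$f_{q,y}=\{a_p:p\ge q\}\cup S_q\cup(Y\setminus\{y\}),$$
$$f'_{q,y}=\{a'_p:p\le q\}\cup(S\setminus S_q)\cup(Y'\setminus\{y\}).$$
For $q\in\{0,h+1\}$ we add edges $f_q,f'_q$ defined in the same way, with no vertex $y$ removed.

**Claim A.** *If the formula is satisfiable, then $\mathit{ghw}(H)\le2$.*

Take a satisfying assignment and put $Z=\{y_i:x_i\text{ is false}\}\cup\{y'_i:x_i\text{ is true}\}$. Consider the path with bags $B_0=\Lambda\cup Z$, $B_{h+1}=\Lambda'\cup Z$, and
$$B_q=S\cup Z\cup\{a_p:p\ge q\}\cup\{a'_p:p\le q\}\qquad(1\le q\le h).$$
Every vertex occupies an interval of the path. The edge $\{a_p,a'_q\}$ lies in $B_p$, and every other edge lies in $B_0$ or $B_{h+1}$. These two bags are covered by $f_q$ and $f'_q$ for $q=0$ and $q=h+1$, respectively. For $1\le q\le h$, the clause $c_q$ is satisfied, so there is some $y\in Y_q\setminus Z$. Then $B_q\subseteq f_{q,y}\cup f'_{q,y}$. ⋄

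For $1\le p\le h$ we define vertex weights $\mu_p$. The vertices $a_p,a'_p,s_p$ and the three vertices of $Y_p$ get weight $1/4$. If $c_p$ is positive, then $z'_1,z'_2$ get weight $3/8$. If it is negative, then $z_1,z_2$ do. All other weights are $0$. The support $X_p$ of $\mu_p$ has total weight $9/4$.

**Claim B.** *Every edge has $\mu_p$-weight at most $1$.*

This is clear for small edges. Suppose that $c_p$ is positive. A left edge with index $q\ne p$ contains exactly one of $a_p,s_p$ and at most three vertices of $Y_p$. A left edge with index $p$ contains $a_p$, $s_p$, and two vertices of $Y_p$. Left edges contain no other vertex of $X_p$. A right edge meets $X_p$ in $z'_1$, $z'_2$, and exactly one of $a'_p,s_p$. If $c_p$ is negative, the same statements hold with left and right, and primed and unprimed vertices, exchanged. ⋄

**Claim C.** *From a tree decomposition in which no bag contains any $X_p$, a satisfying assignment can be computed in polynomial time.*

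Both $\Lambda$ and $\Lambda'$ lie in bags. Consider the path from a bag containing $\Lambda$ to a bag containing $\Lambda'$. All its bags contain $S$. Each vertex of $A\cup Y$ occupies a prefix of the path, and each vertex of $A'\cup Y'$ occupies a suffix. For adjacent vertices the prefix and the suffix overlap: both contain the path node closest to a bag that holds the two vertices.

Let $u_p$ be the first node of the path whose bag contains $a'_1,\dots,a'_p$. Since $a_p$ is adjacent to all these vertices, this bag also contains $a_p$. The nodes $u_1,\dots,u_h$ appear in this order, possibly with repetitions.

Put $Z_p=B_{u_p}\cap(Y\cup Y')$. This set contains $y_i$ or $y'_i$ for every $i$. It does not contain all of $Y_p$, because $X_p\not\subseteq B_{u_p}$. As $p$ grows, each of the $2\nu$ vertices of $Y\cup Y'$ enters or leaves $Z_p$ at most once. Hence $Z_p$ equals one set $Z$ throughout some copy of the clause list.

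Make $x_i$ true if and only if $y_i\notin Z$. Every positive clause has a variable with $y_i\notin Z$. Every negative clause has a variable with $y'_i\notin Z$, and hence $y_i\in Z$. So all clauses are satisfied. ⋄

**Larger widths.** Let $H^t$ have vertex set $V\times[t]$. Its edges are the sets $e\times\{i\}$ for $e\in E$, and the pairs $\{(u,i),(v,j)\}$ where $i\ne j$ and $u,v$ are equal or adjacent in $H$.

The bags $B_q\times[t]$ show that $\mathit{ghw}(H^t)\le2t$ if the formula is satisfiable. Claim B remains true for the weights $\mu_p(v,i)=\mu_p(v)$. Given a tree decomposition of $H^t$, the sets $\{v:\{v\}\times[t]\subseteq B_u\}$ form a tree decomposition of $H$, because each $e\times[t]$ consists of pairwise adjacent vertices. So Claim C applies whenever no bag contains a set $X_p\times[t]$.

**The database.** Let $g\ge h^{t/\eta}$ be an integer. For each vertex $v$ of $H^t$ put $D_p(v)=\{p\}\times[g^{8\mu_p(v)}]$, and for each edge $e$ put
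$$R_e=\bigcup_{p=1}^h\ \prod_{v\in e}D_p(v).$$
By Claim B, $|R_e|\le N:=hg^8$. The join contains $\prod_vD_p(v)$ for every $p$. Therefore a bag $B\supseteq X_p\times[t]$ satisfies
$$|\pi_B(J)|\ge g^{18t}>N^{9t/4-\eta}.$$
For $g=h^{\lceil t/\eta\rceil}$ the construction takes polynomial time. If the formula is satisfiable, the promise holds, and any correct output yields a satisfying assignment. ∎

## 4 Split Plans

Fix a family $\mathcal C$ of subsets of $V$ and an integer $\ell\ge1$. Put $\Delta=N^{1/\ell}$. A *view* for $C\in\mathcal C$ is a relation $W_C$ with $\pi_C(J)\subseteq W_C\subseteq\mathrm{dom}^C$. For example, $C$ may be a union of $k$ edges and $W_C$ the join of their relations. Plans refer only to $H$, $\mathcal C$, and $\ell$. The views are needed when a plan is executed.

### 4.1 Tasks

**Definition 4.1.** A *task* is a triple $\tau=(U,\mathcal P,O)$, where $U\subseteq V$, $\mathcal P$ is a family of subsets of $U$, and $O\in\mathcal P$. We regard $\tau$ as a hypergraph on $U$. Its edges are the members of $\mathcal P$ and the sets $e\cap U$ for $e\in E$.

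For $B\subseteq U$ and a $[B]$-component $K$ of $\tau$, the *subtask* $\tau_K$ is
$$\bigl(K\cup\partial K,\ \ \{P\in\mathcal P:P\cap K\ne\emptyset\}\cup\{\partial K\},\ \ O_K\bigr),$$
where $O_K=O$ if $O$ meets $K$, and $O_K=\partial K$ otherwise.

The task asks us to sum out the variables in $U\setminus O$. The members of $\mathcal P$ are scopes of intermediate results, like the special edges of [10].

An edge of $\tau$ either lies in $B$ or meets exactly one component $K$. In the second case it is an edge of $\tau_K$. Every other edge of $\tau_K$ is a subset of $\partial K$.

### 4.2 Splitting a Relation

A *fact* is a pair $(S,\mathcal A)$ with $S\subseteq V$ and $\mathcal A\subseteq\mathcal C$. A relation over $S$ *satisfies* the fact if, for every $C\in\mathcal A$, at most $\Delta$ of its tuples share the same restriction to $S\cap C$.

**Definition 4.2.** A *split tree* for $D\subseteq V$ is a rooted tree whose nodes $\sigma$ are labelled with facts $(S_\sigma,\mathcal A_\sigma)$, subject to the following conditions.

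1. The root has depth $0$ and set $D$.
2. A node $\sigma$ of depth less than $\ell-1$ has exactly one child for each $C\in\mathcal A_\sigma$. The set of this child is $S_\sigma\cap C$.
3. Nodes of depth $\ell-1$ have no children.

**Lemma 4.3.** *Given a split tree for $D$, every relation $R$ over $D$ with $|R|\le N$ can be partitioned into possibly empty parts $R^\sigma$, one per node, such that $\pi_{S_\sigma}(R^\sigma)$ satisfies $(S_\sigma,\mathcal A_\sigma)$.*

*Proof.* We send the tuples of $R$ down from the root. Let $I_\sigma$ be the set of tuples that reach a node $\sigma$ of depth $i$. We maintain
$$|\pi_{S_\sigma}(I_\sigma)|\le N/\Delta^i.$$
Call $x\in I_\sigma$ *heavy* for $C$ if more than $\Delta$ tuples of $\pi_{S_\sigma}(I_\sigma)$ agree with $x$ on $S_\sigma\cap C$. If $x$ is heavy for some $C\in\mathcal A_\sigma$, send it to the child for the first such $C$. Otherwise put it into $R^\sigma$.

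The tuples heavy for $C$ have at most $|\pi_{S_\sigma}(I_\sigma)|/\Delta$ restrictions to $S_\sigma\cap C$, so the invariant is preserved. At depth $\ell-1$ the projection has at most $\Delta$ tuples, so no tuple is heavy. The projection of the tuples that stay at $\sigma$ satisfies its fact by construction. ∎

### 4.3 Plans and Their Execution

**Definition 4.4.** Let $\tau=(U,\mathcal P,O)$ be a task and $\mathcal L$ a list of facts. A *plan* for $(\tau,\mathcal L)$ is a finite rooted tree whose root is of one of two kinds.

- A *split node* specifies an edge $e\in E$ and a split tree for $e\cap U$. For each node $\sigma$ of the split tree, it has a subplan for $(\tau,\mathcal L+(S_\sigma,\mathcal A_\sigma))$, where $+$ appends a fact.
- A *bag node* specifies a set $C\in\mathcal C$ and facts $(S_1,\mathcal A_1),\dots,(S_j,\mathcal A_j)$ from $\mathcal L$, with $j\ge0$ and $C\in\mathcal A_i$ for all $i$. Its *bag* is $B=U\cap(S_1\cup\dots\cup S_j)$. For each $[B]$-component $K$ of $\tau$, it has a subplan for $(\tau_K,\mathcal L)$.

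The *height* of a plan is the largest number of nodes on a path from the root to a leaf. A *plan for $\tau$* is a plan for $\tau$ and the empty list.

The leaves of a plan are the bag nodes with $B=U$. We write $\|\Pi\|$ for the size of a plan $\Pi$, including its labels.

A *factor* for $\tau$ is a semiring-valued function on $\mathrm{dom}^X$, where $X$ is a subset of an edge of $\tau$. It is stored as a table and is zero on tuples that are not listed. For a tuple $x$ over a superset of $X$, we write $\varphi(x)$ for $\varphi(x|_X)$.

**Theorem 4.5.** *Let $\Pi$ be a plan of height at most $d$ for $\tau=(U,\mathcal P,O)$. Suppose that we are given a database, views with at most $M\ge N$ tuples each, and a list $\Phi$ of factors for $\tau$. Then we can compute a factor $\psi$ over $O$ such that*
$$\psi(o)=\sum_{x\in Y,\ x|_O=o}\ \prod_{\varphi\in\Phi}\varphi(x)\tag{2}$$
*for some set $Y$ with $\pi_U(J)\subseteq Y\subseteq\mathrm{dom}^U$. The computation uses $(\|\Pi\|+\|H\|+|\Phi|)^{O(1)}\cdot MN^{d/\ell}$ dictionary and semiring operations, and it never inspects a semiring value.*

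*Proof.* **Bag tables.** Going down the plan, we associate with each node $p$ a set $J_p\subseteq J$, which is used only in the analysis. For each fact $(S,\mathcal A)$ in the list of $p$, we keep a *witness*: a relation over $S$ that satisfies the fact and contains $\pi_S(J_p)$. At the root, $J_p=J$ and the list is empty.

At a split node $p$ with $D=e\cap U$, apply Lemma 4.3 to $\pi_D(R_e)$. The child for $\sigma$ receives the set $\{x\in J_p:x|_D\in R^\sigma\}$ and the new witness $\pi_{S_\sigma}(R^\sigma)$. The old witnesses remain valid.

At a bag node $p$, let $P_1,\dots,P_j$ be the witnesses of the specified facts, and compute
$$T_p=\pi_B(W_C\bowtie P_1\bowtie\dots\bowtie P_j).$$
Each tuple of $W_C$ has at most $\Delta$ partners in each $P_i$. Hence the join, and each of its prefixes, has at most $M\Delta^d$ tuples. Moreover, $\pi_B(J_p)\subseteq T_p$. The children inherit $J_p$ and the witnesses.

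**Evaluation.** By induction from the leaves, we establish (2) for the task of every node $p$ and any list of factors, with a set $Y\supseteq\pi_U(J_p)$.

At a split node, evaluate the child for $\sigma$ on $\Phi$ together with the indicator function of $R^\sigma$. This is a factor, since $D$ is an edge of the task. Add up the results. If the children give sets $Y_\sigma$, then (2) holds for the disjoint union
$$Y=\bigcup_\sigma\{x\in Y_\sigma:x|_D\in R^\sigma\}.$$
This set contains $\pi_U(J_p)$, because the parts $R^\sigma$ exhaust $\pi_D(R_e)$.

At a bag node, let $\Phi_B$ consist of the factors whose scope lies in $B$. Let $\Phi_K$ consist of those whose scope meets the component $K$. These lists partition $\Phi$. For every $K$ disjoint from $O$, evaluate the child for $K$ on $\Phi_K$, obtaining a factor $\psi_K$ over $\partial K$. For $b\in T_p$ put
$$\theta(b)=\prod_{\varphi\in\Phi_B}\varphi(b)\cdot\prod_{K:\,K\cap O=\emptyset}\psi_K(b).$$

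If $O\subseteq B$, sum $\theta$ over $T_p$, grouped by $O$, and return the result. Otherwise $O$ meets exactly one component $K_0$. Sum $\theta$ over $T_p$, grouped by $\partial K_0$. Add the resulting factor to $\Phi_{K_0}$, evaluate the child for $K_0$, and return its result.

Let $Y_K$ be the sets given by the children. Since $B$ and the components partition $U$, distributivity yields (2) in both cases, with
$$Y=\{x\in\mathrm{dom}^U:\ x|_B\in T_p\text{ and }x|_{K\cup\partial K}\in Y_K\text{ for all }K\}.$$
This set contains $\pi_U(J_p)$.

**Cost.** Every node is evaluated once and handles at most $|\Phi|+d$ input factors. Every row of a returned table is a projection of a row of some $T_p$, so a returned table has at most $\|\Pi\|M\Delta^d$ rows. The partitions of Lemma 4.3 require only grouping and counting on relations of size at most $N$. This gives the stated bound. ∎

## 5 Efficient Planning for GHDs

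Call a tree decomposition *$(\mathcal C,r)$-bounded* if each bag is contained in a member of $\mathcal C$ and is also covered by at most $r$ edges of $H$. In the next theorem, the views determine the exponent, while $r$ affects only the overhead. The theorem applies to any available views, whatever the reason they are small.

**Theorem 5.1.** *Let $H$, $F\subseteq V$, $\mathcal C$, an integer $r\ge1$, and $0<\varepsilon\le1$ be given. In time*
$$\Gamma=(\|H\|+|\mathcal C|)^{O(r^2\varepsilon^{-1}\log^2(2n))}$$
*one can either conclude that $H$ has no $F$-connex $(\mathcal C,r)$-bounded tree decomposition, or compute plans with the following property. For every database, given with views of size at most $M\ge N$, the plans yield a factorization of $\pi_F(J)$ in time $\Gamma\cdot MN^\varepsilon\log M$. If $F=V$, they also evaluate every sum-product within this time.*

We show that plans of small height exist, and then that they can be found.

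### 5.1 Plans of Logarithmic Height

**Lemma 5.2.** *If a task has a $(\mathcal C,r)$-bounded tree decomposition, then for every $\ell\ge1$ it has a plan of height at most $(r+1)(\lfloor\log_2n\rfloor+1)$.*

*Proof.* Let $U_0$ be the vertex set of the task and let $(T,(B_u))$ be the decomposition. By repeatedly merging a bag into a neighbouring bag that contains it, we may assume that $T$ has at most $n$ nodes. For each node $u$ choose $C_u\in\mathcal C$ with $B_u\subseteq C_u$. For each $e\in E$ choose a node $\mathrm{home}(e)$ whose bag contains $e\cap U_0$.

A *route* for a fact $(S,\mathcal A)$ is a path $Q$ in $T$ such that

- $S$ lies in the bag of an endpoint of $Q$, and
- $C_u\in\mathcal A$ for every $u\in Q$.

Let $\mathcal L$ be a list of facts $(S_i,\mathcal A_i)$ with chosen routes $Q_i$. We enlarge the bags along the routes:
$$B_u^{\mathcal L}=B_u\cup\bigcup_{i:\,u\in Q_i}S_i.$$
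The enlarged bags satisfy connectedness, because each $Q_i$ starts at a node whose bag already contains $S_i$. A subtree $T'$ of $T$ *hosts* $(\tau,\mathcal L)$ if every edge of $\tau$ lies in $B_u^{\mathcal L}$ for some $u\in T'$. Appending facts with routes preserves this property.

We prove the following statement by induction on $j\ge1$.

> Let $\tau$ be a task on $U\subseteq U_0$ and $\mathcal L$ a list of facts with routes. If a subtree $T'$ with fewer than $2^j$ nodes hosts $(\tau,\mathcal L)$, then $(\tau,\mathcal L)$ has a plan of height at most $(r+1)j$.

The lemma is the case $T'=T$ with the empty list.

Choose $c\in T'$ such that every component of $T'-c$ has at most $|T'|/2$ nodes. Let $e_1,\dots,e_s$ cover $B_c$, where $s\le r$. Let $Q^i$ be the path in $T$ from $\mathrm{home}(e_i)$ to $c$, and put $\mathcal A^i=\{C_u:u\in Q^i\}$.

The plan begins with $s$ layers of split nodes. Every node of layer $i$ uses the edge $e_i$ and the split tree for $e_i\cap U$ in which all nodes carry the family $\mathcal A^i$.

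**Claim A.** *Every fact $(S,\mathcal A^i)$ of this split tree has route $Q^i$ and satisfies $e_i\cap U\cap B_c\subseteq S$.*

We have $S\subseteq e_i\cap U_0\subseteq B_{\mathrm{home}(e_i)}$, so $Q^i$ is a route. The set $e_i\cap B_c$ lies in the original bags at both ends of $Q^i$. By connectedness, it lies in $B_u\subseteq C_u$ for every $u\in Q^i$. Since $S$ arises from $e_i\cap U$ by intersecting with such sets $C_u$, the claim follows. ⋄

Consider any list $\mathcal L'$ reached after the $s$ layers. Continue with the bag node that specifies $C_c$ and all facts of $\mathcal L'$ whose route contains $c$. The definition of a route makes this a legal bag node. By Claim A, the $s$ new facts together cover $U\cap B_c$. Hence the bag of this node is exactly
$$B=U\cap B_c^{\mathcal L'}.$$

**Claim B.** *For every $[B]$-component $K$ of $\tau$, some component of $T'-c$ hosts $(\tau_K,\mathcal L')$.*

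We work with the bags $B_u^{\mathcal L'}$ for $u\in T'$. They satisfy connectedness, and every edge of $\tau$ lies in one of them. So the nodes whose bags meet $K$ form a nonempty subtree of $T'$. This subtree avoids $c$, since $K\subseteq U\setminus B$. It therefore lies in one component $T''$ of $T'-c$.

Every edge of $\tau$ that meets $K$ lies in a bag of $T''$. Each vertex of $\partial K$ belongs both to such an edge and to the bag of $c$. By connectedness, it belongs to the bag of the neighbour of $c$ in $T''$. That bag thus contains $\partial K$, and with it all remaining edges of $\tau_K$. ⋄

If $j=1$, then $T'=\{c\}$ and $B=U$, so the bag node is a leaf. If $j>1$, each component of $T'-c$ has fewer than $2^{j-1}$ nodes, and the induction hypothesis supplies the subplans. The height is at most $s+1+(r+1)(j-1)\le(r+1)j$. ∎

### 5.2 Finding a Plan

The plan just constructed depends on the unknown decomposition through the families $\mathcal A^i$. There are too many families to try them all. However, we can always take $\mathcal A$ to consist of *all* sets $C$ whose heavy case can be solved.

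**Lemma 5.3.** *Given a task, $\mathcal C$, and integers $1\le d\le\ell$, one can find a plan of height at most $d$, or conclude that none exists, in time $(\|H\|+|\mathcal C|)^{O(d\ell)}$.*

*Proof.* We use two mutually recursive procedures. Each returns the structure it has built when it succeeds.

**Find**$(\tau,\mathcal L,d)$:

1. If $d=0$, fail.
2. Try every legal bag node for $(\tau,\mathcal L)$. Succeed if, for one of them, Find$(\tau_K,\mathcal L,d-1)$ succeeds for all its components $K$.
3. Succeed if Split$(\tau,\mathcal L,d,e\cap U,0)$ succeeds for some $e\in E$. Otherwise fail.

**Split**$(\tau,\mathcal L,d,S,i)$:

1. If $i=\ell-1$, put $\mathcal A^*=\mathcal C$. Otherwise let $\mathcal A^*$ consist of all $C\in\mathcal C$ for which Split$(\tau,\mathcal L,d,S\cap C,i+1)$ succeeds.
2. Succeed if and only if Find$(\tau,\mathcal L+(S,\mathcal A^*),d-1)$ succeeds.

We show by induction on $d$ that Find succeeds exactly if $(\tau,\mathcal L)$ has a plan of height at most $d$. Bag nodes are searched exhaustively, so only split nodes need an argument.

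Call a fact *solvable* if appending it to $\mathcal L$ admits a plan for $\tau$ of height at most $d-1$. If $(S,\mathcal A)$ is solvable and $\mathcal A\subseteq\mathcal A'$, then $(S,\mathcal A')$ is solvable. The reason is that a plan uses the family of a listed fact only through conditions of the form $C\in\mathcal A$.

We claim, by downward induction on $i$, that Split succeeds on $(S,i)$ exactly if there is a split subtree with root set $S$ at depth $i$ in which all facts are solvable. If Split succeeds, the root $(S,\mathcal A^*)$ and the subtrees found in step 1 form such a tree. Conversely, suppose that such a tree has root $(S,\mathcal A)$. Then $\mathcal A\subseteq\mathcal A^*$: this is trivial for $i=\ell-1$, and follows from the induction hypothesis otherwise. Hence $(S,\mathcal A^*)$ is solvable, and step 2 succeeds. The case $i=0$ proves that Find is correct.

A list never contains more than $d$ facts. So step 2 of Find makes at most $|\mathcal C|2^dn$ calls of Find on the next level. Step 3 makes at most $m(|\mathcal C|+1)^{\ell-1}$ such calls. There are $d\le\ell$ levels, which gives the time bound. ∎

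### 5.3 Proof of Theorem 5.1

Put $d=(r+1)(\lfloor\log_2n\rfloor+1)$ and $\ell=\lceil d/\varepsilon\rceil$. Let $K$ range over the $[F]$-components of $H$, and consider the tasks
$$\tau^K=(K\cup\partial K,\ \{\partial K\},\ \partial K)\qquad\text{and}\qquad\tau^F=(F,\ \{\emptyset\}\cup\{\partial K\}_K,\ \emptyset).$$

**Planning.** Suppose that $H$ has an $F$-connex $(\mathcal C,r)$-bounded decomposition, and let $T_F$ be a subtree whose bags have union $F$. The nodes whose bags meet $K$ form a subtree disjoint from $T_F$. Each vertex of $\partial K$ occurs in both subtrees. So $\partial K$ lies in the bag of the node of $T_F$ closest to the other subtree.

Restricting the bags therefore gives a $(\mathcal C,r)$-bounded decomposition of each of our tasks. By Lemma 5.2, each task has a plan of height at most $d$. We run the algorithm of Lemma 5.3 on every task, and give the negative answer if one run fails. This takes time $\Gamma$.

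**Execution.** Assume that all plans were found. For each $K$, apply Theorem 4.5 to $\tau^K$ over the Boolean semiring. The factors are the indicators of the relations $R_e$ with $e\cap K\ne\emptyset$. By (2), the result is a relation $R_K\supseteq\pi_{\partial K}(J)$, each of whose tuples extends to $K$ so as to satisfy these relations. The components are pairwise non-adjacent. Hence a tuple over $F$ belongs to $\pi_F(J)$ if and only if it satisfies all $R_K$ and all $R_e$ with $e\subseteq F$.

Next apply Theorem 4.5 to $\tau^F$ over the polynomial semiring $\mathbb N[X_{v,a}]$, recording each semiring operation as a gate of a circuit. The factors are the indicators of the relations just named, and the unary factors $a\mapsto X_{v,a}$ for $v\in F$. Since $Y\supseteq\pi_F(J)$, the circuit computes exactly
$$f=\sum_{x\in\pi_F(J)}\ \prod_{v\in F}X_{v,x(v)}.$$

If $f=0$, return $\emptyset$. Otherwise eliminate all gates that compute $0$, and then all gates that do not lead to the output. For the polynomial $g$ of any remaining gate, we have $f=gg'+g''$ with $g',g''\in\mathbb N[X_{v,a}]$ and $g'\ne0$. Fix a monomial of $g'$. Its product with any monomial of $g$ occurs in $f$.

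It follows that all nonzero coefficients of $g$ equal $1$, and that its monomials encode tuples over one common set of variables. Thus additions are disjoint unions and multiplications are Cartesian products. The circuit is a factorization of $\pi_F(J)$.

If $F=V$, we can instead apply Theorem 4.5 to $\tau^F$ with the factors $\varphi_e$ of a sum-product, extended by zero outside $R_e$. Tuples of $Y\setminus J$ contribute zero, so (2) is the required value.

Finally, $N^{d/\ell}\le N^\varepsilon$, and a dictionary operation takes time $\|H\|^{O(1)}(\log\Gamma+\log M)$. This proves the time bound. ∎

**Corollary 5.4.** *Given $H$, an integer $k\ge1$, and $0<\varepsilon\le1$, in time $\Gamma=2^{O(k^3\varepsilon^{-1}\log^3\|H\|)}$ one can either conclude that $\mathit{ghw}(H)>k$, or compute a plan that factorizes $J$ and evaluates any sum-product in time $\Gamma\cdot N^{k+\varepsilon}$ on every database.*

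*Proof.* Apply Theorem 5.1 with $F=V$, $r=k$, and error $\varepsilon/2$. Let $\mathcal C$ consist of all unions of at most $k$ edges, with the corresponding joins as views. Then $M=N^k$, and $\log M=O(k\varepsilon^{-1}N^{\varepsilon/2})$. ∎

**Remark 5.5.** In the proof of Theorem 3.1, take $g=h^{\lceil t/\eta\rceil}\cdot2^{\lceil\log^4\|H^t\|\rceil}$. The reduction then takes quasi-polynomial time, and $\Gamma=N^{o(1)}$. On the resulting instances with $\mathit{ghw}\le2t$, Corollary 5.4 has total running time $O(N^{2t+\varepsilon})$ for every fixed $\varepsilon>0$, including planning. On the same instances, no polynomial-time algorithm finds a decomposition whose bags hold at most $N^{9t/4-\eta}$ tuples, unless NP has quasi-polynomial-time algorithms.

## 6 Efficient Planning for FHDs

We allow relations of different sizes at no extra cost. Let $w:E\to[0,1]$ express the size bounds $|R_e|\le N^{w(e)}$. The *cost* of a cover $\gamma$ is $\sum_ew(e)\gamma(e)$, and $\rho^*_w(X)$ is the least cost of a cover of $X$. The cost of an FHD is the largest cost of its covers; this objective is studied in [25]. For $w\equiv1$, cost is width. Numerical inputs are rationals of bit length polynomial in $\|H\|$ and $1/\varepsilon$.

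**Theorem 6.1.** *Let $H$, $F\subseteq V$, $w$, numbers $1\le s\le k$, and $0<\varepsilon\le1$ be given. In time*
$$\Gamma=2^{O(k^6\varepsilon^{-3}\log^6\|H\|)}$$
*one can either conclude that $H$ has no $F$-connex FHD of width at most $k$ and cost at most $s$, or compute plans with the following property. On every database with $|R_e|\le N^{w(e)}$ for all $e$, the plans yield a factorization of $\pi_F(J)$ in time $\Gamma\cdot N^{s+\varepsilon}$. If $F=V$, they also evaluate every sum-product within this time.*

Fractional covers may have large support, so we cannot list them. We replace them by samples, as Lipton and Young [17] do for strategies in zero-sum games.

For a sequence of $t$ edges and an integer $\theta\in\{1,\dots,t+1\}$, form the set of vertices that lie in at least $\theta$ members of the sequence. Let $\mathcal C_t$ be the family of all these sets. It contains $\emptyset$ and has at most $(t+1)m^t$ members.

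**Lemma 6.2.** *Let $k\ge1$, $0<\delta\le1$, and $t=\lceil16k^4\delta^{-2}\ln(n+1)\rceil$. If $B$ has a cover of weight at most $k$ and cost $c$, then some $C\in\mathcal C_t$ satisfies $B\subseteq C$ and $\rho^*_w(C)\le c+\delta$.*

*Proof.* We may assume that $B\ne\emptyset$, so the cover $\gamma$ has weight $\kappa\in[1,k]$. Put $\eta=\delta/(4k^2)$. Draw $t$ edges independently from the distribution $\gamma/\kappa$. By Hoeffding's inequality, each of the following at most $n+1$ statements fails with probability at most $\exp(-2\eta^2t)\le(n+1)^{-2}$:

- a given vertex of $B$ lies in at least $(1/\kappa-\eta)t$ of the sampled edges;
- the values $w(e)$ of the sampled edges sum to at most $(c/\kappa+\eta)t$.

Fix a sample for which they all hold. Let $C$ be the set defined by this sample and $\theta=\lceil(1/\kappa-\eta)t\rceil$. Then $B\subseteq C$.

Give each edge its multiplicity in the sample divided by $\theta$, capped at $1$. This is a cover of $C$. Since $\eta\kappa\le1/4$ and $c\le k$, its cost is at most
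$$\frac{c+\eta\kappa}{1-\eta\kappa}=c+\frac{\eta\kappa(1+c)}{1-\eta\kappa}\le c+\tfrac83\eta k^2\le c+\delta.\qquad∎$$

*Proof of Theorem 6.1.* Put $\delta=\varepsilon/3$ and take $t$ from Lemma 6.2. By linear programming, compute
$$\mathcal C=\{C\in\mathcal C_t:\rho^*_w(C)\le s+\delta\}.$$
Put $r=\lceil k(1+\ln n)\rceil$. By Lemma 6.2 and (1), every FHD of width at most $k$ and cost at most $s$ is $(\mathcal C,r)$-bounded.

Apply Theorem 5.1 with error $\delta$. We have $r=O(k\log\|H\|)$ and $\log(\|H\|+|\mathcal C_t|)=O(k^4\varepsilon^{-2}\log^2\|H\|)$, which gives the stated $\Gamma$.

For a given database, Proposition 2.1 supplies views of size at most $M=N^{s+\delta}$. Computing the views and executing the plans takes time $\Gamma\cdot N^{s+2\delta}\log M$. Since $\log M=O(k\varepsilon^{-1}N^\delta)$, the theorem follows. ∎

The width need not be known in advance.

**Corollary 6.3.** *There is an algorithm that, given $H$, $F$, a database, and $0<\varepsilon\le1$, computes a factorization of $\pi_F(J)$ and the number $|\pi_F(J)|$. If $F=V$, it also evaluates any sum-product. With $k=\mathit{fhw}_F(H)$, its running time is bounded by both*
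$$N^{k+\varepsilon}\cdot2^{O(k^6\varepsilon^{-3}\log^6\|H\|)}\qquad\text{and}\qquad O(N^{k+\varepsilon})+2^{O(k^7\varepsilon^{-4}\log^6\|H\|)}.$$

*Proof.* Apply Theorem 6.1 with $w\equiv1$ and error $\varepsilon/6$. Use $1,\ 1+\varepsilon/6,\ 1+2\varepsilon/6,\dots$ as the bound on both width and cost, until plans are returned. This happens at a value below $k+\varepsilon/6$.

Counting on the factorization uses integers of $O(n\log N)$ bits. So the total time is at most $\Gamma N^{k+\varepsilon/2}$, with $\Gamma$ as in Theorem 6.1. If $\Gamma\le N^{\varepsilon/2}$, this is at most $N^{k+\varepsilon}$. Otherwise $N<\Gamma^{2/\varepsilon}$, and it is at most $\Gamma^{2+2k/\varepsilon}$. ∎

Plans also certify a bound on a known width measure. Consider monotone submodular functions $b$ on $2^V$ with $b(\emptyset)=0$ and $b(e)\le1$ for all $e\in E$. The *submodular width* $\mathit{subw}(H)$ is at most $k$ if, for every such $b$, some tree decomposition has $b(B)\le k$ on all bags. Every such function satisfies $b(X)\le\rho^*(X)$, so $\mathit{subw}(H)\le\mathit{fhw}(H)$ [21].

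**Corollary 6.4.** *Given $H$, $k\ge1$, and $0<\varepsilon\le1$, in time $2^{O(k^6\varepsilon^{-3}\log^6\|H\|)}$ one can correctly assert either $\mathit{fhw}(H)>k$ or $\mathit{subw}(H)\le k+\varepsilon$.*

*Proof.* Run the planner of Theorem 6.1 with $F=V$, $w\equiv1$, and $s=k$. Suppose that it returns a plan, and let $b$ be a function as above.

In each split tree, start at the root. While the current fact $(S,\mathcal A)$ has some $C\in\mathcal A$ with $b(S)-b(S\cap C)>1/\ell$, move to the child for $C$. At depth $i$ we have $b(S)\le1-i/\ell$, so the walk stops at depth $\ell-1$ at the latest. Keep only the subplan of the node where it stops.

By submodularity and monotonicity, every remaining bag node satisfies
$$b(B)\le b(C)+\sum_{i=1}^j\bigl(b(S_i)-b(S_i\cap C)\bigr)\le\rho^*(C)+d/\ell\le k+\varepsilon.$$
These bags can be arranged into a tree decomposition of $H$. Indeed, by induction each subtask $\tau_K$ has a decomposition into such bags. One of them contains the edge $\partial K$, and we attach it to $B$. ∎

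## 7 Conclusion and Future Work

The NP-hardness of finding optimal GHDs and FHDs does not force a constant-factor loss in the exponent of query evaluation. For fixed width and fixed $\varepsilon>0$, a plan with exponent $\mathit{fhw}(H)+\varepsilon$ can be found in quasi-polynomial time, with no restriction on intersections, degree, or VC-dimension. The plan supports counting, aggregation over any commutative semiring, and factorization. By Theorem 3.1, a planner that must output one decomposition cannot achieve this, unless NP has quasi-polynomial-time algorithms.

Three questions remain open.

1. Can the overhead be made polynomial for fixed $k$ and $\varepsilon$? Our search remembers the facts of logarithmically many levels, and its bounds are far from practical.
2. Can the requirement that each bag be covered by few edges be removed from Theorem 5.1, while keeping the almost linear dependence on the size of the views?
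3. Can the exponent $\mathit{subw}(H)+\varepsilon$ be reached with quasi-polynomial dependence on the query, at least for Boolean queries?
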